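\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage{hyperref}
\usepackage[capitalize]{cleveref}

\declaretheorem[numberwithin=section]{theorem}
\declaretheorem[sibling=theorem]{lemma}
\declaretheorem[sibling=theorem]{proposition}
\declaretheorem[sibling=theorem]{corollary}
\declaretheorem[sibling=theorem,style=definition]{definition}
\declaretheorem[sibling=theorem,style=definition]{example}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\operatorname{\mathbf{E}}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\rv}[1]{\boldsymbol{#1}}
\newcommand{\bC}{\rv{C}}
\newcommand{\bG}{\rv{G}}
\newcommand{\bV}{\rv{V}}
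\newcommand{\bX}{\rv{X}}
\newcommand{\bY}{\rv{Y}}
\newcommand{\bZ}{\rv{Z}}
\newcommand{\bP}{\rv{P}}
\newcommand{\bQ}{\rv{Q}}
\newcommand{\bg}{\rv{g}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Span}{span}

\title{Haar random codes are nearly exact,\\ up to the quantum Gilbert--Varshamov bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine how far a Haar random $K$-dimensional code in $\C^N$ lies from the nearest \emph{exact} quantum error correcting code, for arbitrary noise. If the products $E^\dagger F$ of the errors span a space of dimension $D$, the distance is at most $5\sqrt{KD/N}$, except with probability $e^{-KD}$. So under the quantum Gilbert--Varshamov condition $KD\ll N$, most subspaces are small perturbations of exact codes, whatever the errors are. We also prove a converse for every individual noise model: when $K,D\geq 2$, this estimate, optimized over discarding part of the Hilbert space, gives the root mean square distance up to a universal constant. For Pauli errors, the Gilbert--Varshamov condition is therefore necessary as well as sufficient. The upper bound comes from a constrained Brownian motion, and the lower bound from the volume of tubes around complex varieties.
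\end{abstract}

\tableofcontents

\section{Introduction}

A quantum code can protect information exactly or approximately. An exact code is a solution to a large system of quadratic equations, the Knill--Laflamme conditions~\cite{KL97}, and the best known solutions are built from the algebra of Pauli matrices. Approximate codes~\cite{LNCY97} can have parameters that no exact code has~\cite{CGS05,BGG24}, and they need no algebraic structure. Ma, Tan, and Wright~\cite{MTW25} showed that a Haar random subspace of $\C^N$ of dimension $K\geq(\log_2N)^3$ approximately corrects the span of any given $m$ orthogonal unitaries when $Km\ll N$, which is the quantum Hamming bound.

A Haar random code almost surely violates every nontrivial Knill--Laflamme condition. We ask whether this can be repaired by moving the code slightly. If it can, then exact codes are everywhere, and they inherit every robust property of Haar random codes. If it cannot, then approximation is essential to the way Haar random codes work. We answer this question for every noise model, without assuming that the errors are unitary, orthogonal, or local.

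The answer is governed by the \emph{quantum Gilbert--Varshamov (GV) bound}. Let $D\leq m^2$ be the dimension of the span of the products $E^\dagger F$ of two errors. For Pauli errors on qubits, random stabilizer codes give exact codes when $KD\ll N$~\cite{CRSS97}. We show that for arbitrary errors, a Haar random code typically lies within distance $O(\sqrt{KD/N})$ of an exact code. Distance is measured in operator norm, so every codeword moves by at most this amount.

This estimate can be wasteful for a simple reason. If most of the errors live on a small subspace, one should discard that subspace and count only the constraints that remain. Our converse says that, up to constant factors, this is the \emph{only} way in which the estimate is ever wasteful. The typical distance to an exact code is thus determined by a count of dimensions. It does not otherwise depend on the spectra of the errors or on how well conditioned the Knill--Laflamme equations are.

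For Pauli errors, little is gained by discarding a subspace, and the range studied in~\cite{MTW25} splits in two. Below the GV bound, a Haar random code is a perturbed exact code. Between the GV bound and the Hamming bound, it still corrects errors almost perfectly, but it is at constant distance from every exact code. For general errors, the second range can disappear. There are spaces of $m$ errors against which every approximate code has $K=O(N/m^2)$, so Haar random codes are optimal for worst-case noise, up to a constant factor.

General errors arise naturally when Haar random isometries are used to model scrambling, as in the work of Hayden and Preskill~\cite{HP07}. A system with a conserved energy or charge scrambles only within a subspace, and Pauli matrices restricted to that subspace need not be orthogonal. Our results apply inside any such subspace, and the bound depends only on its dimension.

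We do not settle the conjecture of~\cite{MTW25} that Haar random codes are optimal against orthogonal unitary errors. We also leave open whether the \emph{disturbance} of a Haar random code, like its distance from an exact code, has a simple formula for every noise model.

\subsection{Exact and approximate quantum error correction}

We use the adversarial model of~\cite{MTW25}, with no restriction on the error operators.

\begin{definition}[Error spaces]
An \emph{error space} $\calE$ is the linear span of the Kraus operators of a quantum channel with input space $\C^N$. The output space may be different. The \emph{operator system} of $\calE$ is
\[
\calS=\Span\{E^\dagger F: E,F\in\calE\}.
\]
We write $m=\dim\calE$ and $D=\dim\calS$, so that $D\leq m^2$.
\end{definition}

The space $\calS$ contains the identity and is closed under adjoints. These are the only properties of $\calS$ that our bounds on distance use.

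\begin{definition}[Approximate codes]
A \emph{code} is a subspace $C\subseteq\C^N$. Let $K=\dim C$, and let $\mathsf{Enc}(\rho)=V\rho V^\dagger$ for an isometry $V:\C^K\to\C^N$ with range $C$. The code \emph{corrects $\calE$ with disturbance $\epsilon$} if there is one channel $\mathsf{Dec}$ such that
\[
\tfrac12\norm{\mathsf{Dec}\circ\calN\circ\mathsf{Enc}-\mathrm{id}}_\diamond\leq\epsilon
\]
for all channels $\calN$ with Kraus operators in $\calE$.
\end{definition}

\begin{definition}[Exact codes]
A code $C$ with orthogonal projector $\Pi_C$ is \emph{exact} if $\Pi_CA\Pi_C$ is a scalar multiple of $\Pi_C$ for every $A\in\calS$.
\end{definition}

By the Knill--Laflamme theorem~\cite{KL97}, a code is exact if and only if it corrects $\calE$ with disturbance zero.

\begin{definition}[Haar random codes]
A \emph{Haar random code} $\bC$ of dimension $K$ is a sample from the unitarily invariant distribution on the $K$-dimensional subspaces of $\C^N$.
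\end{definition}

\subsection{Our contributions}

\subsubsection{The distance to an exact code}

Our main object of study is the following.

\begin{definition}[Distance to an exact code]
For a code $C$ of dimension $K$, let
\[
\Delta(C)=\min\{\norm{\Pi_C-\Pi_{C'}}: C'\text{ is an exact code of dimension }K\}.
\]
If there is no exact code of dimension $K$, set $\Delta(C)=1$.
\end{definition}

For subspaces of equal dimension,
\begin{equation}\label{eq:gap}
\norm{\Pi_C-\Pi_{C'}}=\norm{(I-\Pi_C)\Pi_{C'}}=\sin\theta,
\end{equation}
where $\theta$ is their largest principal angle. So $\Delta(C)\leq1$, and any bound below $1$ asserts that an exact code exists nearby. Codes that are close in this sense behave alike under all noise.

\begin{proposition}\label{prop:align}
Let $C,C'$ have the same dimension, let $\delta=\norm{\Pi_C-\Pi_{C'}}$, and let $V$ be an isometry onto $C$. There is an isometry $U$ onto $C'$ with $\norm{U-V}\leq\sqrt2\,\delta$. If one of the two codes corrects some error space with disturbance $\epsilon$, then the other corrects it with disturbance $\epsilon+\delta$.
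\end{proposition}

\begin{proof}
Aligning principal vectors gives $U$ with $U^\dagger V\succeq(\cos\theta)I$. Then $\norm{U-V}^2\leq2-2\cos\theta\leq2\delta^2$. On any pure input, possibly entangled with a reference, the two encodings have overlap at least $\cos\theta$ and hence trace distance at most $\delta$. So the same decoder works for both.
\end{proof}

\subsubsection{The Gilbert--Varshamov number}

The GV condition compares $KD$ with $N$. We refine it by allowing dimensions of the Hilbert space to be discarded at unit cost.

\begin{definition}[GV number]
For a subspace $W\subseteq\C^N$, let $\calS_W=\{\Pi_WA\Pi_W:A\in\calS\}$. The \emph{GV number} of $\calS$ at dimension $K\leq N$ is
\[
r=r_K(\calS)=\min_{W\subseteq\C^N}\big\{\codim W+K\cdot\dim\calS_W\big\}.
\]
\end{definition}

The choices $W=\C^N$ and $W=0$ give $r\leq\min\{KD,N\}$. Since $I\in\calS$, we also have $r\geq K$.

\begin{example}[Noise on a small subspace]
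Let $\calE$ consist of the operators $M\oplus\lambda I_{N-a}$, where $M$ is any $a\times a$ matrix. Then $D=a^2+1$, which can be much larger than $N$, but $r\leq a+K$.
\end{example}

\begin{example}[Pauli errors]\label{ex:pauli}
Let $\calE$ be spanned by Pauli matrices on qudits of any dimension. Then
\[
\min\{KD,N/2\}\leq r\leq\min\{KD,N\}.
\]
Indeed, $\calS$ has an orthogonal basis of unitaries $A_1,\ldots,A_D$. Let $W$ have codimension $w$. The map $A\mapsto\Pi_WA\Pi_W$ on $\calS$ is a contraction in Frobenius norm, so its rank is at least the sum of its squared singular values. Hence
\[
\dim\calS_W\geq\frac1N\sum_{i=1}^D\norm{\Pi_WA_i\Pi_W}_F^2\geq D\Big(1-\frac{2w}{N}\Big).
\]
The function $w+KD\max\{0,1-2w/N\}$ is minimized at $w=0$ or at $w=N/2$.
\end{example}

\subsubsection{Main results}

Our first theorem places an exact code next to most subspaces.

\begin{restatable}[Haar random codes are close to exact codes]{theorem}{mainupper}\label{thm:upper}
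Fix any error space and any $2\leq K\leq N$. For every $s\geq r$, and in particular for $s=KD$, a Haar random code $\bC$ of dimension $K$ satisfies
\[
\Pr\Big[\Delta(\bC)>5\sqrt{s/N}\Big]\leq e^{-s}.
\]
\end{restatable}

Our second theorem shows that this is tight for each error space separately. The only exception is $D=1$, where every subspace is exact.

\begin{restatable}[The GV number determines the distance]{theorem}{mainlower}\label{thm:lower}
There is a universal constant $c>0$ such that for every error space with $D\geq2$ and every $2\leq K\leq N$, a Haar random code $\bC$ of dimension $K$ satisfies
\[
c\cdot\frac rN\leq\E\,\Delta(\bC)^2\leq27\cdot\frac rN.
\]
If moreover $r\geq2500K$, then $\Delta(\bC)\geq\frac1{33}\sqrt{r/N}$ with probability at least $1-2e^{-Kr/2500}$.
\end{restatable}

Consider a sequence of noise models and code dimensions with $K,D\geq2$. By \Cref{thm:lower}, the distance $\Delta(\bC)$ tends to zero in probability \emph{if and only if} the GV condition $K\dim\calS_W=o(N)$ holds on some subspace $W$ of dimension $(1-o(1))N$. There are no logarithmic factors, and the statement covers a single encoded qubit.

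\Cref{thm:upper} also gives approximate correction of arbitrary errors, at a code dimension that is optimal as a function of $N$ and $m$.

\begin{restatable}[Optimality for worst-case noise]{theorem}{mainworst}\label{thm:worst}
For any error space of dimension $m$ and any $2\leq K\leq N$, a Haar random code of dimension $K$ has disturbance at most $5\sqrt{Km^2/N}$ with probability at least $1-e^{-Km^2}$. Conversely, let $m\geq4$ be even and let $N$ be divisible by $m^2/4$. There is an error space of dimension $m$ for which every code with disturbance $\epsilon<1/2$ satisfies
\[
K\leq\frac{4}{1-2\epsilon}\cdot\frac{N}{m^2}.
\]
\end{restatable}

\subsubsection{Consequences of our results}

We now specialize to $n$ qudits of dimension $q\geq2$, where $q$ need not be a prime power. Set $N=q^n$ and
\[
B_j=\sum_{i=0}^j\binom ni(q^2-1)^i.
\]
The \emph{$t$-local errors} are spanned by the $B_t$ Paulis of weight at most $t$. Their operator system is spanned by the $B_{2t}$ Paulis of weight at most $2t$. The exact codes are therefore those of minimum distance at least $2t+1$.

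\begin{corollary}[Local errors]\label{cor:local}
Let $1\leq t\leq n/2$ and $K\geq2$.
\begin{enumerate}
\item (Below the GV bound, in any subspace) Let $H\subseteq(\C^q)^{\otimes n}$ be any subspace with $\dim H>25KB_{2t}$. With probability at least $1-e^{-KB_{2t}}$, a Haar random $K$-dimensional subspace of $H$ lies within $5\sqrt{KB_{2t}/\dim H}$ of an exact $t$-error-correcting code contained in $H$.

\item (Above the GV bound) Suppose $KB_{2t}\geq N/2$ and $K\leq N/5000$. With probability at least $1-2e^{-KN/5000}$, a Haar random code is at distance at least $1/50$ from every exact $t$-error-correcting code of dimension $K$.

\item (Both bounds in one code) Let $n\to\infty$ with $K\geq(\log_2N)^3$, $KB_{2t}=o(N)$, and $KB_{t'}=o(N)$. For large $n$, there is a code of dimension $K$ that corrects $t$-local errors exactly and $t'$-local errors with disturbance $o(1)$.
\end{enumerate}
\end{corollary}

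\begin{proof}
For the first item, restrict the errors to inputs in $H$. The resulting operator system has dimension at most $B_{2t}$, so \Cref{thm:upper} applies with $s=KB_{2t}$.

For the second, \Cref{ex:pauli} gives $r\geq N/2\geq2500K$. Apply \Cref{thm:lower}, and note that $33\sqrt2<50$.

For the third, we use the main theorem of~\cite{MTW25} in the following form. If $K\geq(\log_2N)^3$ and $KB_{t'}=o(N)$, then with probability $1-o(1)$ a Haar random code corrects $t'$-local errors with disturbance $o(1)$. By \Cref{thm:upper}, some such code is within $o(1)$ of an exact $t$-error-correcting code. Now apply \Cref{prop:align}.
\end{proof}

The second item holds even for parameters at which exact codes exist. It says that exact codes beyond the GV bound are so rare that their constant-radius neighborhood has measure $e^{-\Omega(KN)}$.

\subsection{Related work}

\paragraph{Approximate quantum error correction.}
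Random subspaces have long been used to correct a fixed channel approximately~\cite{Kle07,HP07}. The closest work to ours is~\cite{MTW25}, which treats all channels in the span of a set of orthogonal unitaries. We take from it the model, and the representation of a Haar random code by a Gaussian matrix. Haar random codes under local errors are also studied in~\cite{GSZZ25,SJW25}, and Elimelech, Albert, and Barg~\cite{EAB26} develop a theory of approximate codes for general error sets. As far as we know, the distance from a Haar random code to an exact code has not been bounded before. By \Cref{cor:local}, small disturbance does not imply that this distance is small.

\paragraph{Exact quantum error correction.}
For local errors, the quantum GV bound goes back to~\cite{CRSS97}. Yuan and Zhu~\cite{YZ26} recently improved it by a factor linear in $n$. For general noise, Knill, Laflamme, and Viola~\cite{KLV00} showed that an exact code exists when $N$ is about $KD^2$, and Li and Poon~\cite{LP08} refined the condition to $N\geq(K-1)D^2$. Weaver~\cite{Wea18} conjectured that $N>(K-1)D$ suffices, and Liu~\cite{Liu26} proved this for $K=2$. These works ask for one exact code, whereas we ask for one near most subspaces. \Cref{thm:upper} implies existence when $N>25KD$, but we do not pursue the sharp condition for existence.

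\paragraph{Random walks and tubes.}
Choosing a new vector orthogonal to the images of earlier vectors under $\calS$ is the greedy step of~\cite{KLV00}. We use an infinitesimal, random version of it. Gaussian walks confined to a moving subspace are familiar from discrepancy theory~\cite{LM15}. Klartag~\cite{Kla18} used a related process to show that zero sets of holomorphic maps have large Gaussian neighborhoods. The Knill--Laflamme equations are not holomorphic. Barvinok and Rudelson~\cite{BR22} solve systems of real quadratic equations under a norm condition on the coefficients, which we do not have.

Our tube estimate follows the method of Weyl and Gray~\cite{Gra04}. Bounds on tubes in terms of degree were used in numerical analysis by Demmel~\cite{Dem88}. \Cref{lem:codim} adapts the tangent space argument that bounds the slice rank of a tensor by its geometric rank~\cite{KMZ20,CM21,AKZ21}.

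\subsection{Notation}

Random variables are set in boldface. For matrices, $\norm{\cdot}$ is the operator norm, $\norm{\cdot}_F$ is the Frobenius norm, and $\ran$ is the range. Dimensions are complex unless stated otherwise. We write $a\lesssim b$ if $a$ is at most a universal constant times $b$.

A \emph{Gaussian matrix of variance $\sigma^2$} has independent, circularly symmetric complex Gaussian entries with mean square $\sigma^2$. It is \emph{standard} if $\sigma=1$. We use the following well-known facts (see~\cite{DS01,LT91} for the first two).

\begin{enumerate}
\item[(G1)] If $\bg$ is a standard Gaussian vector and $f$ is $1$-Lipschitz, then $\Pr[f(\bg)>\E f(\bg)+\sqrt s]\leq e^{-s}$. If $f$ is a seminorm, then $(\E f(\bg)^2)^{1/2}\lesssim\E f(\bg)$.

\item[(G2)] A standard $a\times b$ Gaussian matrix has norm at most $\sqrt{2a}+\sqrt{2b}+\sqrt s$, except with probability $e^{-s}$. This follows from (G1) and the bound $\sqrt a+\sqrt b$ on the expected norm of a real Gaussian matrix.

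\item[(G3)] Let $\bG$ be an $N\times K$ Gaussian matrix of variance $1/N$, with polar decomposition $\bG=\bV|\bG|$. Then $\bV$ is a Haar random isometry independent of $|\bG|$, so $\ran\bG$ is a Haar random code. Each entry of $\bG^\dagger\bG$ has variance $1/N$, so $\E\norm{\bG^\dagger\bG-I}_F^2=K^2/N$.
\end{enumerate}

\section{Haar random codes are close to exact codes}\label{sec:upper}

In this section we prove \Cref{thm:upper}. One could try to sample a Haar random code and then solve for a correction by Newton's method. This would require control of the conditioning of the Knill--Laflamme equations, which can be arbitrarily bad. We instead grow the Haar random code and the exact code together, from the same randomness.

\subsection{A random walk that preserves exactness}

\paragraph{Intuition: one infinitesimal step.}
Suppose that $X$ is an $N\times K$ matrix for which $X^\dagger AX$ is a scalar matrix for all $A\in\calS$. The zero matrix is an example. Let $Q$ project onto the orthogonal complement of $\calS\cdot\ran X$, the span of the vectors $Ax$ with $A\in\calS$ and $x\in\ran X$. If we add $Q\bZ$ to $X$, where $\bZ$ is a small Gaussian matrix, the cross terms vanish:
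\[
(X+Q\bZ)^\dagger A(X+Q\bZ)=X^\dagger AX+\bZ^\dagger QAQ\bZ.
\]
The columns of $\bZ$ are independent and identically distributed, so the mean of the last term is a scalar matrix. Its fluctuations average out over many small steps. The walk therefore preserves the Knill--Laflamme conditions. At each step it rejects at most $KD$ of the $N$ directions, so it should end near the unconstrained walk, which is a Gaussian matrix.

\paragraph{The walk.}
We make two changes to this idea. We reject the directions outside $W$, which brings in the GV number. We also reject the range of the part of the walk that has been rejected so far. This costs $K$ more dimensions, and lets us compute the distribution of the singular values of the rejected part exactly.

Fix a subspace $W$ attaining the minimum in the definition of $r$. Set $\ell=r+K$, and assume that $\ell<N$.

\begin{definition}[The split walk]\label{def:walk}
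Let $T\geq1$, and let $\bZ_1,\ldots,\bZ_T$ be independent $N\times K$ Gaussian matrices of variance $1/(NT)$. Start from $\bX_0=\bY_0=0$. For $t=1,\ldots,T$, do the following.
\begin{enumerate}
\item Let $\bP_t$ project onto an $\ell$-dimensional subspace containing
\begin{equation}\label{eq:reject}
W^\perp+\calS\cdot\ran\bX_{t-1}+\ran\bY_{t-1},
\end{equation}
and let $\bQ_t=I-\bP_t$.
\item Set $\bX_t=\bX_{t-1}+\bQ_t\bZ_t$ and $\bY_t=\bY_{t-1}+\bP_t\bZ_t$.
\end{enumerate}
\end{definition}

The first step is always possible. By induction $\ran\bX_{t-1}\subseteq W$, so the first two terms of~\eqref{eq:reject} add up to $W^\perp+\calS_W\cdot\ran\bX_{t-1}$. This has dimension at most $r$, and the third term has dimension at most $K$. We choose $\bP_t$ as a measurable function of the past. For example, run Gram--Schmidt on a spanning list for~\eqref{eq:reject} followed by the standard basis, and keep the first $\ell$ vectors.

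\subsection{Splitting a Gaussian matrix}

\begin{lemma}[Gaussian splitting]\label{lem:split}
Suppose $\ell=r+K<N$. There are jointly distributed $N\times K$ matrices $\bX,\bY$ with the following properties.
\begin{enumerate}
\item $\bX+\bY$ is a Gaussian matrix of variance $1/N$.
\item Almost surely, $\bX^\dagger A\bX$ is a scalar matrix for every $A\in\calS$, and $\bX^\dagger\bX=(1-\ell/N)I$.
\item $\bY^\dagger\bY$ is distributed as $\rv\Gamma^\dagger\rv\Gamma$, where $\rv\Gamma$ is an $\ell\times K$ Gaussian matrix of variance $1/N$.
\end{enumerate}
\end{lemma}

\begin{proof}
We show that the endpoint $(\bX_T,\bY_T)$ of the split walk has the first and third properties for every $T$, and the second in the limit. The first holds because $\bX_T+\bY_T=\sum_t\bZ_t$.

For the second, fix $A\in\calS$. Both $A$ and $A^\dagger$ lie in $\calS$, so $\bQ_tA\bX_{t-1}=0$ and $\bX_{t-1}^\dagger A\bQ_t=0$. Writing $\rv B_t=\bQ_tA\bQ_t$, we get
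\[
\bX_T^\dagger A\bX_T=\sum_{t=1}^T\bZ_t^\dagger\rv B_t\bZ_t.
\]
Condition on $\bZ_1,\ldots,\bZ_{t-1}$, which fixes $\rv B_t$. The $t$-th summand then has mean $\frac{\tr\rv B_t}{NT}I$, and each of its $K^2$ entries has variance $\norm{\rv B_t}_F^2/(NT)^2$. The centered summands are martingale differences, so their variances add. With $\rv\lambda_T(A)=\frac1{NT}\sum_t\tr\rv B_t$, this gives
\begin{equation}\label{eq:residual}
\E\norm{\bX_T^\dagger A\bX_T-\rv\lambda_T(A)I}_F^2\leq\frac{K^2\norm{A}_F^2}{N^2T}.
\end{equation}
Each $\bQ_t$ has rank $N-\ell$, so $\rv\lambda_T(I)=1-\ell/N$.

For the third, let $\bZ'$ be an $\ell\times K$ Gaussian matrix of variance $1/(NT)$. For a fixed $\ell\times K$ matrix $M$, the law of $(M+\bZ')^\dagger(M+\bZ')$ depends only on $M^\dagger M$. This is because $M^\dagger M$ determines $M$ up to a unitary on the left, and $\bZ'$ is unitarily invariant. We thus have a Markov transition rule on Gram matrices. Applying it $T$ times to the zero matrix gives the law of $\rv\Gamma^\dagger\rv\Gamma$.

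Now condition on the first $t-1$ steps of the walk, and let $J:\C^\ell\to\C^N$ be an isometry onto $\ran\bP_t$. Since $\ran\bY_{t-1}\subseteq\ran\bP_t$, the matrix $M=J^\dagger\bY_{t-1}$ satisfies
\[
M^\dagger M=\bY_{t-1}^\dagger\bY_{t-1}
\qquad\text{and}\qquad
\bY_t=J(M+J^\dagger\bZ_t).
\]
The matrix $J^\dagger\bZ_t$ is distributed as $\bZ'$. So $\bY_t^\dagger\bY_t$ follows the same transition rule, which proves the third property.

Finally, the laws of $\bX_T+\bY_T$ and of $\bY_T^\dagger\bY_T$ do not depend on $T$, so the laws of the pairs $(\bX_T,\bY_T)$ are tight. Let $(\bX,\bY)$ be a limit in distribution along a subsequence. It has the first and third properties. Fix a basis of $\calS$, and consider the continuous function
\[
f(X)=\norm{X^\dagger X-(1-\ell/N)I}_F^2+\sum_{A\text{ in the basis}}\ \min_{\lambda\in\C}\norm{X^\dagger AX-\lambda I}_F^2.
\]
By~\eqref{eq:residual}, $f(\bX_T)\to0$ in probability. Hence $f(\bX)=0$ almost surely, which is the second property.
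\end{proof}

\subsection{Proof of \texorpdfstring{\Cref{thm:upper}}{the upper bound}}

\mainupper*

\begin{proof}
Since $\Delta\leq1$, we may assume $s<N/25$. We have $K\leq r\leq s$, so $\ell\leq2s<2N/25$. Take $\bX,\bY$ from \Cref{lem:split}. By (G3), $\bC=\ran(\bX+\bY)$ is a Haar random code. The matrix $\bX/\sqrt{1-\ell/N}$ is an isometry whose range is an exact code. Since $(I-\Pi_{\bC})\bX=-(I-\Pi_{\bC})\bY$, \Cref{eq:gap} gives
\[
\Delta(\bC)\leq\frac{\norm{(I-\Pi_{\bC})\bX}}{\sqrt{1-\ell/N}}\leq\frac{\norm{\bY}}{\sqrt{1-\ell/N}}.
\]
By the third property in \Cref{lem:split} and (G2), except with probability $e^{-s}$ the right-hand side is at most
\[
\frac{\sqrt{2\ell}+\sqrt{2K}+\sqrt s}{\sqrt{N-\ell}}
\leq\frac{3+\sqrt2}{\sqrt{23/25}}\sqrt{\frac sN}
<5\sqrt{\frac sN}.\qedhere
\]
\end{proof}

\section{The GV number determines the distance}\label{sec:lower}

In this section we prove \Cref{thm:lower}. Split the columns of an encoding isometry into two blocks $U=(U_1,U_2)$, of widths
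\[
k=\lceil K/2\rceil\qquad\text{and}\qquad k'=\lfloor K/2\rfloor.
\]
Note that $K\leq2k$ and $K\leq3k'$. If the code is exact, then $U_2^\dagger AU_1=0$ for all $A\in\calS$. Unlike the full Knill--Laflamme conditions, these equations are holomorphic in the variables $(U_1,U_2^\dagger)$. They define the complex algebraic cone
\begin{equation}\label{eq:Z}
\calZ=\big\{(X,Y)\in\C^{N\times k}\times\C^{k'\times N}:YAX=0\text{ for all }A\in\calS\big\}\subseteq\C^{NK}.
\end{equation}

We first show that a Gaussian vector is far from any cone of large codimension that is cut out by quadratic equations. We then show that $\calZ$ has codimension at least $Kr/9$. Together these prove the theorem when $r$ is a large multiple of $K$. In the remaining case, one nontrivial element of $\calS$ already forces the required distance.

\subsection{Tubes around complex cones}

We use three classical facts about an irreducible algebraic cone $\calY\subseteq\C^n$ of dimension $d\geq1$ (see~\cite{Mum76,Chi89}). Its degree is that of the corresponding projective variety.

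\begin{enumerate}
\item[(A1)] (Wirtinger) The $2d$-dimensional volume of $\calY$ inside the ball of radius $R$ about the origin is $\deg(\calY)\,\pi^dR^{2d}/d!$. Consequently $\int_\calY e^{-\norm z^2}=\deg(\calY)\,\pi^d$.

\item[(A2)] (Whitney) For $z\in\calY$, the set of limits of $t_i(z_i-z)$, where $t_i>0$ and $z_i\to z$ in $\calY$, is a complex algebraic cone of dimension $d$. It is called the tangent cone at $z$.

\item[(A3)] (B\'ezout) In projective space, a quadric that does not contain $\calY$ cuts it into components of dimension one less, whose degrees sum to at most $2\deg(\calY)$.
\end{enumerate}

\begin{lemma}[Tube bound]\label{lem:tube}
Let $\calY\subseteq\C^n$ be an irreducible algebraic cone of codimension $j$, where $1\leq j<n$. For a standard Gaussian vector $\bg\in\C^n$,
\[
\Pr[\dist(\bg,\calY)\leq\tau]\leq\deg(\calY)\cdot\frac{\tau^{2j}}{j!}.
\]
\end{lemma}

\begin{proof}
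Call $(z,\nu)$ a \emph{nearest pair} if $z$ is a closest point of $\calY$ to $z+\nu$. For such a pair, $\operatorname{Re}\langle\nu,v\rangle\leq0$ for every $v$ in the tangent cone at $z$. By (A2), this cone is invariant under complex scalars and spans at least $n-j$ dimensions. So $\nu$ is orthogonal to it, and for fixed $z$ the vector $\nu$ lies in a subspace of dimension at most $j$.

The singular points of $\calY$ form a set of dimension less than $n-j$. The nearest pairs with $z$ singular therefore form a semialgebraic set of real dimension less than $2n$. Its image under $(z,\nu)\mapsto z+\nu$ has measure zero, so we may restrict attention to smooth points $z$.

On the normal bundle of the smooth part of $\calY$, the map $(z,\nu)\mapsto z+\nu$ has Jacobian $|\det(I-S_\nu)|$. Here $S_\nu$ is the shape operator, a symmetric operator on the real tangent space~\cite{Gra04}. The second fundamental form of a complex submanifold is complex bilinear. Multiplication by $\mathrm i$ therefore conjugates $S_\nu$ to $-S_\nu$, and the eigenvalues of $S_\nu$ come in pairs $\pm\kappa_a$. At a nearest pair, the second-order condition for a minimum gives $I-S_\nu\succeq0$. Hence $|\kappa_a|\leq1$, and the Jacobian is $\prod_a(1-\kappa_a^2)\leq1$.

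Since $\calY$ is a cone, the vector $z$ is tangent to $\calY$ at $z$, so $\norm{z+\nu}^2=\norm z^2+\norm\nu^2$. Apply the area formula to the nearest pairs with $z$ smooth and $\norm\nu\leq\tau$. Using (A1), we get
\[
\Pr[\dist(\bg,\calY)\leq\tau]
\leq\frac1{\pi^n}\int_\calY e^{-\norm z^2}\int_{\substack{\nu\perp T_z\calY\\ \norm\nu\leq\tau}}e^{-\norm\nu^2}\,d\nu\,dz
\leq\frac1{\pi^n}\cdot\deg(\calY)\,\pi^{n-j}\cdot\frac{\pi^j\tau^{2j}}{j!}.\qedhere
\]
\end{proof}

For cones defined by quadratic equations, the degree is at most exponential in the codimension, however many equations there are.

\begin{corollary}\label{cor:quadrics}
Let $\calZ\neq\{0\}$ be the common zero set of homogeneous quadratic polynomials on $\C^n$, and suppose $\codim\calZ\geq u>0$. For a standard Gaussian vector $\bg$,
\[
\Pr\big[\dist(\bg,\calZ)\leq\sqrt u/4\big]\leq e^{-u}.
\]
\end{corollary}

\begin{proof}
Give an irreducible cone $\calY$ the weight $2^{-\codim\calY}\deg(\calY)$. The whole space has weight $1$. Impose the equations one at a time. At each step, a component is either left intact or, by (A3), replaced by pieces of no greater total weight. So the irreducible components of $\calZ$ have total weight at most $1$. Set $\tau^2=u/16$. By \Cref{lem:tube} and a union bound over components, the probability is at most
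\[
\max_{j\geq u}\frac{(2\tau^2)^j}{j!}\leq\max_{j\geq u}\Big(\frac{2e\tau^2}{j}\Big)^j\leq\Big(\frac e8\Big)^u\leq e^{-u}.\qedhere
\]
\end{proof}

\subsection{The off-diagonal conditions have large codimension}

The next lemma is where the GV number enters the lower bound. It turns a large family of solutions into a subspace $W$ on which few constraints survive.

\begin{lemma}\label{lem:codim}
The cone $\calZ$ in~\eqref{eq:Z} has codimension at least $Kr/9$.
\end{lemma}

\begin{proof}
For $X=(x_1,\ldots,x_k)\in\C^{N\times k}$, define the linear map
\[
L_X:\calS^k\to\C^N,\qquad L_X(A_1,\ldots,A_k)=\sum_{i=1}^kA_ix_i.
\]
Then $(X,Y)\in\calZ$ if and only if $Y$ vanishes on $\ran L_X$. Let $\calX_j$ be the set of $X$ for which $L_X$ has rank $j$, which is a locally closed algebraic set. Suppose it is nonempty, and let $b$ be its codimension. The part of $\calZ$ lying over $\calX_j$ has codimension $b+k'j$. It therefore suffices to prove that
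\begin{equation}\label{eq:codim-goal}
Kr\leq9(b+k'j).
\end{equation}

Choose a smooth point $X$ of $\calX_j$ whose tangent space $\calT\subseteq\C^{N\times k}$ has codimension $b$. Let $\calK=\ker L_X$ and $R=\ran L_X$. So $\calK$ has codimension $j$ in $\calS^k$, and $\dim R=j$. We claim that
\begin{equation}\label{eq:tangent}
L_{\dot X}(\alpha)\in R\qquad\text{for all }\dot X\in\calT\text{ and }\alpha\in\calK.
\end{equation}
To see this, take a smooth curve $X(t)$ in $\calX_j$ through $X$ with velocity $\dot X$. The rank of $L_{X(t)}$ is constant, so $\alpha$ extends to a smooth curve $\alpha(t)\in\ker L_{X(t)}$. Differentiating $L_{X(t)}(\alpha(t))=0$ gives $L_{\dot X}(\alpha)=-L_X(\dot\alpha)\in R$.

We now isolate one column by filtering $\calK$ and $\calT$ in opposite directions. For $1\leq i\leq k$, let
\begin{align*}
\calK_i&=\{A\in\calS:(0,\ldots,0,A,A_{i+1},\ldots,A_k)\in\calK\text{ for some }A_{i+1},\ldots,A_k\},\\
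\calT_i&=\{y\in\C^N:(y_1,\ldots,y_{i-1},y,0,\ldots,0)\in\calT\text{ for some }y_1,\ldots,y_{i-1}\}.
\end{align*}
These are the successive quotients of filtrations of $\calK$ and $\calT$, so their dimensions sum to $\dim\calK$ and $\dim\calT$. Taking codimensions in $\calS$ and $\C^N$ respectively,
\[
\sum_{i=1}^k\codim\calK_i=j\qquad\text{and}\qquad\sum_{i=1}^k\codim\calT_i=b.
\]
The tuples defining $\calK_i$ and $\calT_i$ can both be nonzero only in position $i$. So~\eqref{eq:tangent} gives $Ay\in R$ for all $A\in\calK_i$ and $y\in\calT_i$.

Set $W_i=\calT_i\cap R^\perp$. Every $A\in\calK_i$ satisfies $\Pi_{W_i}A\Pi_{W_i}=0$, and hence $\dim\calS_{W_i}\leq\codim\calK_i$. By the definition of the GV number,
\[
r\leq j+\codim\calT_i+K\codim\calK_i.
\]
Averaging over $i$ gives $r\leq j+(b+Kj)/k\leq3j+2b/K$. Since $K\leq3k'$, this implies~\eqref{eq:codim-goal}.
\end{proof}

\subsection{The cost of a single constraint}

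\begin{lemma}\label{lem:single}
If $D\geq2$ and $2\leq K\leq N$, then $\E\,\Delta(\bC)^2\gtrsim K/N$.
\end{lemma}

\begin{proof}
Since $D\geq2$, the space $\calS$ contains a traceless Hermitian matrix $A$ with $\norm A=1$. Let $\bG=\bV|\bG|$ be as in (G3), let $\bC=\ran\bV$, and write
\[
\rv\Delta=\Delta(\bC),\qquad d=(\E\rv\Delta^2)^{1/2},\qquad\kappa=\sqrt{K/N},\qquad L=(\E\norm{A\bG}^2)^{1/2}.
\]
If $a$ is a unit eigenvector of $A$ with eigenvalue $\pm1$, then $L^2\geq\E\norm{a^\dagger\bG}^2=\kappa^2$. We will bound $\E\norm{\bV^\dagger A\bV}$ from both sides.

\paragraph{Upper bound.}
Let $\rv\Pi$ project onto a nearest exact code, so that $\rv\Pi A\rv\Pi=\rv\lambda\rv\Pi$ with $|\rv\lambda|\leq1$. If there is no exact code, take $\rv\Pi=0$ and $\rv\lambda=0$. The matrix $\rv F=(I-\rv\Pi)\bV$ has norm $\rv\Delta$ and satisfies
\[
(\bV-\rv F)^\dagger A(\bV-\rv F)=\rv\lambda(I-\rv F^\dagger\rv F).
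\]
Expanding gives
\[
\norm{\bV^\dagger A\bV-\rv\lambda I}\leq\rv\eta,\qquad\text{where }\rv\eta=2\rv\Delta\norm{A\bV}+2\rv\Delta^2.
\]
Let $\rv a_1,\rv a_2$ be the first two diagonal entries of $\bV^\dagger A\bV$. Both are within $\rv\eta$ of $\rv\lambda$. Because $A$ is traceless, the mean of $\rv a_2$ given the first column of $\bV$ is $-\rv a_1/(N-1)$. By Jensen's inequality, $\E|\rv a_1|\leq\E|\rv a_1-\rv a_2|\leq2\E\rv\eta$. Since $\norm{\bV^\dagger A\bV}\leq|\rv a_1|+2\rv\eta$, it follows that $\E\norm{\bV^\dagger A\bV}\leq4\E\rv\eta$.

By unitary invariance, $\E|\bG|=\beta I$ for a scalar $\beta$. By (G3), we have $\E\tr|\bG|^2=K$ and $\E\tr|\bG|^4=K+K^2/N\leq2K$. H\"older's inequality then gives $\beta\geq1/\sqrt2$. Since $\E[\bG\mid\bV]=\beta\bV$, Jensen's inequality gives $\E\norm{A\bV}^2\leq2L^2$. By Cauchy--Schwarz,
\begin{equation}\label{eq:single-upper}
\E\norm{\bV^\dagger A\bV}\lesssim dL+d^2.
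\end{equation}

\paragraph{Lower bound.}
Split $\bG=(\bG_1,\bG_2)$ into blocks of widths $k$ and $k'$. Condition on $\bG_2$, and choose a unit vector $x$ with $\norm{A\bG_2x}=\norm{A\bG_2}$. Then $\bG_1^\dagger A\bG_2x$ is a Gaussian vector in $\C^k$ of variance $\norm{A\bG_2}^2/N$. Therefore
\[
\E\norm{\bG^\dagger A\bG}\gtrsim\kappa\,\E\norm{A\bG_2}\geq\frac\kappa3\,\E\norm{A\bG}\gtrsim\kappa L,
\]
using $K\leq3k'$ and (G1). The matrix $|\bG|$ is independent of $\bV$, and $\E\norm{\bG}^2\lesssim1$ by (G2). Hence
\[
\kappa L\lesssim\E\norm{\bG^\dagger A\bG}\leq\E\norm\bG^2\cdot\E\norm{\bV^\dagger A\bV}\lesssim\E\norm{\bV^\dagger A\bV}.
\]
Combine this with~\eqref{eq:single-upper} and divide by $L\geq\kappa$. We get $\kappa\lesssim d+d^2/\kappa$, and so $d\gtrsim\kappa$.
\end{proof}

\subsection{Proof of \texorpdfstring{\Cref{thm:lower}}{the two-sided bound}}

\mainlower*

\begin{proof}
Integrating the tail bound in \Cref{thm:upper} gives $\E\,\Delta(\bC)^2\leq25(r+e^{-r})/N$. This is at most $27r/N$ because $r\geq2$.

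If $r<2500K$, the lower bound is \Cref{lem:single}. So suppose $r\geq2500K$. Let $\bG=\bV|\bG|$ be as in (G3), and let $\bC=\ran\bV$. By \Cref{prop:align}, there is an isometry $\rv U$ onto an exact code with $\norm{\rv U-\bV}\leq\sqrt2\,\Delta(\bC)$. If there is no exact code, take $\rv U=0$, which satisfies the same inequality. In both cases $(\rv U_1,\rv U_2^\dagger)\in\calZ$.

The vector $\bg=\sqrt N\,(\bG_1,\bG_2^\dagger)$ is a standard Gaussian vector in $\C^{NK}$. Since $\calZ$ is a cone,
\begin{equation}\label{eq:triangle}
\dist(\bg,\calZ)\leq\sqrt N\norm{\bG-\rv U}_F\leq\rv h+\sqrt{2KN}\,\Delta(\bC),
\qquad\text{where }\rv h=\sqrt N\norm{\bG-\bV}_F.
\end{equation}
By \Cref{lem:codim} and \Cref{cor:quadrics}, the left-hand side exceeds $\sqrt{Kr}/12$, except with probability $e^{-Kr/9}$.

It remains to bound $\rv h$. The polar factor $\bV$ is a closest isometry to $\bG$ in Frobenius norm, so $\rv h$ is a $1$-Lipschitz function of $\bg$. Also
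\[
\norm{\bG-\bV}_F=\norm{|\bG|-I}_F\leq\norm{\bG^\dagger\bG-I}_F,
\]
so (G3) gives $\E\rv h\leq K\leq\sqrt{Kr}/50$. By (G1), we have $\rv h\leq\sqrt{Kr}/25$, except with probability $e^{-Kr/2500}$.

Outside these two events,~\eqref{eq:triangle} gives
\[
\Delta(\bC)\geq\frac1{\sqrt2}\Big(\frac1{12}-\frac1{25}\Big)\sqrt{\frac rN}\geq\frac1{33}\sqrt{\frac rN}.
\]
The failure probability is at most $2e^{-Kr/2500}\leq2e^{-4}$, so the lower bound on the expectation follows as well.
\end{proof}

\section{Haar random codes are optimal for worst-case noise}\label{sec:worst}

We finish with \Cref{thm:worst}. The hard noise model resets one of two registers. Resetting a register of dimension $a$ takes only $a$ Kraus operators, but it destroys the register as thoroughly as $a^2$ Pauli errors do. The bound is a one-shot form of the no-cloning argument behind the quantum Singleton bound~\cite{KL97,MW23}.

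\mainworst*

\begin{proof}
The first statement follows from \Cref{thm:upper} with $s=Km^2$ and \Cref{prop:align}.

For the converse, let $a=m/2$ and $L=N/a^2$. Write $\C^N=\mathsf B\otimes\mathsf A_1\otimes\mathsf A_2$, where $\dim\mathsf B=L$ and $\dim\mathsf A_1=\dim\mathsf A_2=a$. Let $\calE$ be spanned by the operators $\ket0\!\bra i$ on $\mathsf A_1$ and the operators $\ket0\!\bra i$ on $\mathsf A_2$, for $0\leq i<a$. These $m$ operators are linearly independent. They include the Kraus operators of the two channels that reset $\mathsf A_1$ and $\mathsf A_2$.

Suppose a code of dimension $K$ corrects $\calE$ with disturbance $\epsilon$. Encode half of a maximally entangled state, keep the other half in a register $\mathsf R$, and call the result $\ket\psi$. Resetting $\mathsf A_2$ and then decoding amounts to a channel on $\mathsf{BA}_1$. Dilate it to an isometry
\[
\sum_{x=1}^K\sum_{b=1}^L\ket x\!\bra b\otimes J_1^{xb}:\ \mathsf B\otimes\mathsf A_1\to\C^K\otimes\mathsf F_1.
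\]
Define $J_2^{xb}:\mathsf A_2\to\mathsf F_2$ in the same way from the other reset. The isometry condition gives $\sum_{x,b}(J_i^{xb})^\dagger J_i^{xb}=L\cdot I$ for $i=1,2$.

Apply one of these isometries, and then project its output together with $\mathsf R$ onto the maximally entangled state. This gives the contractions
\[
T_1=\frac1{\sqrt K}\sum_{x,b}\bra x_{\mathsf R}\bra b_{\mathsf B}\otimes J_1^{xb}\otimes I,
\qquad
T_2=\frac1{\sqrt K}\sum_{x,b}\bra x_{\mathsf R}\bra b_{\mathsf B}\otimes I\otimes J_2^{xb}.
\]
The disturbance bound gives $\norm{T_i\ket\psi}^2\geq1-\epsilon$. By the operator Cauchy--Schwarz inequality,
\[
\norm{T_1T_2^\dagger}=\frac1K\Big\lVert\sum_{x,b}(I\otimes J_2^{xb})^\dagger(J_1^{xb}\otimes I)\Big\rVert\leq\frac LK.
\]
Therefore
\[
2(1-\epsilon)\leq\norm{T_1^\dagger T_1+T_2^\dagger T_2}
=\left\lVert\begin{pmatrix}T_1T_1^\dagger&T_1T_2^\dagger\\T_2T_1^\dagger&T_2T_2^\dagger\end{pmatrix}\right\rVert
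\leq1+\frac LK.
\]
So $K\leq L/(1-2\epsilon)$, where $L=4N/m^2$.
\end{proof}

\begin{thebibliography}{LNCY97}

\bibitem[AKZ21]{AKZ21}
Karim Adiprasito, David Kazhdan, and Tamar Ziegler.
\newblock On the Schmidt and analytic ranks for trilinear forms.
\newblock arXiv:2102.03659, 2021.

\bibitem[BGG24]{BGG24}
Thiago Bergamaschi, Louis Golowich, and Sam Gunn.
\newblock Approaching the quantum Singleton bound with approximate error correction.
\newblock In {\em STOC}, pages 1507--1516, 2024.

\bibitem[BR22]{BR22}
Alexander Barvinok and Mark Rudelson.
\newblock When a system of real quadratic equations has a solution.
\newblock {\em Advances in Mathematics}, 403, 2022. arXiv:2106.08119.

\bibitem[CGS05]{CGS05}
Claude Cr\'epeau, Daniel Gottesman, and Adam Smith.
\newblock Approximate quantum error-correcting codes and secret sharing schemes.
\newblock In {\em EUROCRYPT}, pages 285--301, 2005.

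\bibitem[Chi89]{Chi89}
Evgeni Chirka.
\newblock {\em Complex Analytic Sets}.
\newblock Kluwer, 1989.

\bibitem[CM21]{CM21}
Alex Cohen and Guy Moshkovitz.
\newblock Structure vs.\ randomness for bilinear maps.
\newblock In {\em STOC}, 2021.

\bibitem[CRSS97]{CRSS97}
Robert Calderbank, Eric Rains, Peter Shor, and Neil Sloane.
\newblock Quantum error correction and orthogonal geometry.
\newblock {\em Physical Review Letters}, 78:405--408, 1997.

\bibitem[Dem88]{Dem88}
James Demmel.
\newblock The probability that a numerical analysis problem is difficult.
\newblock {\em Mathematics of Computation}, 50:449--480, 1988.

\bibitem[DS01]{DS01}
Kenneth Davidson and Stanis{\l}aw Szarek.
\newblock Local operator theory, random matrices and Banach spaces.
\newblock In {\em Handbook of the Geometry of Banach Spaces}, volume 1, pages 317--366. North-Holland, 2001.

\bibitem[EAB26]{EAB26}
Dor Elimelech, Victor Albert, and Alexander Barg.
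\newblock Theory of approximate quantum error correction and the error-set model.
\newblock arXiv:2607.22995, 2026.

\bibitem[Gra04]{Gra04}
Alfred Gray.
\newblock {\em Tubes}.
\newblock Birkh\"auser, second edition, 2004.

\bibitem[GSZZ25]{GSZZ25}
Kaiyi Guo, Fei Shi, You Zhou, and Qi Zhao.
\newblock Approximate $k$-uniform states: definition, construction and applications.
\newblock arXiv:2507.19018, 2025.

\bibitem[HP07]{HP07}
Patrick Hayden and John Preskill.
\newblock Black holes as mirrors: quantum information in random subsystems.
\newblock {\em Journal of High Energy Physics}, 2007(09):120, 2007.

\bibitem[KL97]{KL97}
Emanuel Knill and Raymond Laflamme.
\newblock Theory of quantum error-correcting codes.
\newblock {\em Physical Review A}, 55:900--911, 1997.

\bibitem[Kla18]{Kla18}
Bo'az Klartag.
\newblock Eldan's stochastic localization and tubular neighborhoods of complex-analytic sets.
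\newblock {\em Journal of Geometric Analysis}, 28, 2018.

\bibitem[Kle07]{Kle07}
Rochus Klesse.
\newblock Approximate quantum error correction, random codes, and quantum channel capacity.
\newblock arXiv:quant-ph/0701102, 2007.

\bibitem[KLV00]{KLV00}
Emanuel Knill, Raymond Laflamme, and Lorenza Viola.
\newblock Theory of quantum error correction for general noise.
\newblock {\em Physical Review Letters}, 84:2525--2528, 2000.

\bibitem[KMZ20]{KMZ20}
Swastik Kopparty, Guy Moshkovitz, and Jeroen Zuiddam.
\newblock Geometric rank of tensors and subrank of matrix multiplication.
\newblock In {\em Computational Complexity Conference}, 2020.

\bibitem[Liu26]{Liu26}
Bowei Liu.
\newblock Rank-two scalar compressions and the dimension threshold for a correctable qubit.
\newblock arXiv:2612.14414, 2026.

\bibitem[LM15]{LM15}
Shachar Lovett and Raghu Meka.
\newblock Constructive discrepancy minimization by walking on the edges.
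\newblock {\em SIAM Journal on Computing}, 44(5):1573--1582, 2015.

\bibitem[LNCY97]{LNCY97}
Debbie Leung, Michael Nielsen, Isaac Chuang, and Yoshihisa Yamamoto.
\newblock Approximate quantum error correction can lead to better codes.
\newblock {\em Physical Review A}, 56(4):2567, 1997.

\bibitem[LP08]{LP08}
Chi-Kwong Li and Yiu-Tung Poon.
\newblock Quantum error correction and generalized numerical ranges.
\newblock arXiv:0812.4772, 2008.

\bibitem[LT91]{LT91}
Michel Ledoux and Michel Talagrand.
\newblock {\em Probability in Banach Spaces}.
\newblock Springer, 1991.

\bibitem[MTW25]{MTW25}
Fermi Ma, Xinyu Tan, and John Wright.
\newblock Haar random codes attain the quantum Hamming bound, approximately.
\newblock arXiv:2510.07158, 2025.

\bibitem[Mum76]{Mum76}
David Mumford.
\newblock {\em Algebraic Geometry I: Complex Projective Varieties}.
\newblock Springer, 1976.

\bibitem[MW23]{MW23}
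Manideep Mamindlapally and Andreas Winter.
\newblock Singleton bounds for entanglement-assisted classical and quantum error correcting codes.
\newblock {\em IEEE Transactions on Information Theory}, 69(9):5857--5868, 2023.

\bibitem[SJW$^+$25]{SJW25}
Grace Sommers, J.~Alexander Jacoby, Zack Weinstein, David Huse, and Sarang Gopalakrishnan.
\newblock Spectral properties and coding transitions of Haar-random quantum codes.
\newblock arXiv:2510.07396, 2025.

\bibitem[Wea18]{Wea18}
Nik Weaver.
\newblock The ``quantum'' Tur\'an problem for operator systems.
\newblock arXiv:1802.07394, 2018.

\bibitem[YZ26]{YZ26}
Chen Yuan and Ruiqi Zhu.
\newblock A $\Theta(n)$-multiplicative improvement of the Gilbert--Varshamov bound for linear and quantum codes.
\newblock arXiv:2611.16447, 2026.

\end{thebibliography}

\end{document}
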